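# Many Rounds, Little Bias: Gibbs Augmentation via Self-Consistent Pseudolikelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

FAST-DAD enlarges a distillation dataset by fitting the conditional law of each feature and running a Gibbs sampler from the training rows. Its samples drift away from the data distribution as rounds accumulate, so the sampler is stopped early. We ask whether this drift is a necessary price of learning the conditionals from $n$ rows, and show that it is not. Under the usual pseudolikelihood fit, the bias after $k$ rounds over $d$ features can be of order $\sqrt{kd/n}$, even for a correct one-parameter model. Suppose instead that the conditionals maximize the pseudolikelihood of the rows their own sampler visits. Then a correct log-linear model with $D$ parameters has bias $\tilde O(\sqrt{D/n})$ at every round up to $k$, where $k$ enters only a logarithm. This rate is minimax optimal up to that logarithm and is attained in polynomial time. It needs no mixing assumption, and the fitted conditionals need not come from any joint distribution. An adversarial variant covers nonconvex classes such as self-attention networks.

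## 1 Introduction

A small student model imitates a large teacher better when it has more unlabeled data. For tables, Fakoor et al. [1] produce such data in two stages. They fit all the conditionals $p(x^i\mid x^{-i})$ by maximum pseudolikelihood [2], and then run a few rounds of Gibbs sampling from each training row.

Their analysis balances two effects. More rounds give more diverse rows, but also a larger *bias*, the total variation distance between $p$ and the law of the learned sampler started at $p$. They recommend stopping early, and one round does best in their experiments.

**Motivation.** Early stopping is costly when features are strongly dependent, because the sampler then needs many rounds to produce anything new. Yet growth of the bias looks unavoidable. Every update makes an estimation error, and the training set contains no trajectories against which the accumulated error could be checked. We therefore ask:

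> Can the same conditional models be fitted to the same $n$ rows so that the bias does not grow with the number of rounds?

They can, up to a logarithm. In [1] only the student is trained on the augmented rows. It suffices to train the conditionals on them too.

We prove three results.

1. With this training, the bias at every round up to $k$ is bounded by the square root of the metric entropy of the class divided by $n$ (Theorem 3).
2. The augmented data are nearly as good as those produced by the true conditionals. The accumulated update error, which enters the previous guarantee [4] through its square root, now enters without the square root (Theorem 4).
3. The standard fit can lose a factor of order $\sqrt{kd}$, and no stopping rule repairs it in general (Theorem 5).

## 2 Related Work

The strongest guarantee we know for Gibbs sampling from data with learned conditionals is due to Koehler, Lee and Vuong [4]. They bound the error of the exact sampler using a higher-order spectral gap. For learned conditionals they add a term of order $\sqrt{s\,\varepsilon_{\rm PL}}$, where $s$ is the number of updates and $\varepsilon_{\rm PL}$ is the excess pseudolikelihood loss per feature. That term is what we improve. Koehler, Heckett and Risteski [5] relate the statistical inefficiency of local fitting criteria to slow mixing. Cao et al. [6] show that a small population score error does not protect Langevin chains started at the rows used for fitting. Our bounds allow the same rows to serve both purposes.

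Training a model on its own chains is an established idea. For a joint exponential family, our gradient rule is contrastive divergence [7]. Variational walkback [8] trains a transition operator to undo its own steps, and Schlesinger et al. [9] train parametric conditionals on chains started at the data. Yair and Michaeli [10] interpret contrastive divergence as a game of detecting time reversal, which is the viewpoint used here. Glaser, Huang and Gretton [11] prove parametric rates for contrastive divergence in exponential families under a spectral gap condition. Our contribution is a finite-sample guarantee that needs no gap and no joint model. It thus covers dependency networks [12], whose conditionals, like those of [1], may be incompatible.

Our reversal identity is a form of the fluctuation theorem [13]. We combine it with the classical Hellinger analysis of likelihood ratios [14], and the adversarial fit is in the spirit of $\rho$-estimation [15]. Foster, Block and Misra [16] obtain horizon-free bounds in imitation learning, but there the data are whole expert trajectories.

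## 3 From Bias to Irreversibility

Each of the $d$ features takes values in a space with a finite base measure, such as a finite set or a bounded interval. Rows have a positive density $p$, and $\nu$ is the empirical law of $n$ independent training rows. We use

$$\mathrm{TV}(\mu,\mu')=\tfrac12\int|\mu-\mu'|,\qquad h^2(\mu,\mu')=1-\int\sqrt{\mu\mu'} .$$

The Hellinger distance $h$ is a metric, and $\mathrm{TV}\le\sqrt2\,h$. Neither distance increases under a Markov kernel. The letters $C,c$ denote positive universal constants.

A *conditional model* is a tuple $q=(q_1,\dots,q_d)$ of conditional densities $q_i(x)=q_i(x^i\mid x^{-i})$ with bounded logarithms. We fit $q$ within a class $\mathcal Q$ that contains the true conditionals $q^*$.

As in [1], a *round* resamples every feature once, in a fresh uniformly random order. Write $T_q$ for its kernel. The bias after $j$ rounds is

$$\Delta_j(q)=\mathrm{TV}(pT_q^{\,j},\,p).$$

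Up to normalization, this is the bias term in Theorem 2 of [1].

**Paths.** Fix a horizon of $k\ge1$ rounds and put $t=2kd$. A *training path* starts at a row $x_0$ and runs the sampler for a number of rounds drawn uniformly from $\{1,\dots,2k\}$. Write it as

$$\omega=(x_0,i_1,x_1,\dots,i_\ell,x_\ell),\qquad \ell\le t,$$

where step $s$ resamples feature $i_s$. Let $F_q$ be the law of this path when $x_0\sim p$, and let $\overleftarrow F_q$ be the law of the same path read backwards. Define

$$h_q=h\big(F_q,\overleftarrow F_q\big),\qquad A_q(\omega)=\sum_{s=1}^{\ell}\log\frac{q_{i_s}(x_s)}{q_{i_s}(x_{s-1})},\qquad W_q=A_q-A_{q^*}.$$

**Lemma 1 (Time Reversal).** *For every conditional model $q$:*

*(a)* $\log\big(F_q/\overleftarrow F_q\big)=W_q$.

*(b)* $\Delta_j(q)\le 6h_q$ *for all* $j\le k$.

*(c)* $\frac1d\sum_i\mathbb E_{x\sim p}\,h^2\big(q_i^*(\cdot\mid x^{-i}),\,q_i(\cdot\mid x^{-i})\big)\le4h_q^2$.

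*Proof.* (a) Let $\pi$ be the probability of the list $(i_1,\dots,i_\ell)$. The reversed list has the same probability, and reversal preserves the base measure on paths. Hence

$$F_q(\omega)=\pi\,p(x_0)\prod_s q_{i_s}(x_s),\qquad \overleftarrow F_q(\omega)=\pi\,p(x_\ell)\prod_s q_{i_s}(x_{s-1}).$$

The rows $x_{s-1}$ and $x_s$ agree outside feature $i_s$. So $A_{q^*}$ telescopes to $\log p(x_\ell)-\log p(x_0)$, which gives (a).

(b) Given that the path has $l$ rounds, its last row has law $pT_q^l$ under $F_q$ and law $p$ under $\overleftarrow F_q$. Therefore $\frac1{2k}\sum_{l=1}^{2k}\Delta_l\le\sqrt2\,h_q$. Also,

$$\Delta_j\le \mathrm{TV}(pT_q^j,\,pT_q^{l+j})+\Delta_{l+j}\le\Delta_l+\Delta_{l+j}.$$

Averaging over $l=1,\dots,k$ gives $\Delta_j\le4\sqrt2\,h_q$.

(c) Under $F_q$, the pair $(i_1,x_0)$ has density $m^*(i,x^{-i})\,q_i^*(x)$, where $m^*=p(x^{-i})/d$. Under $\overleftarrow F_q$, feature $i_1$ of $x_0$ is the last value drawn, so the density has the form $m(i,x^{-i})\,q_i(x)$. Taking marginals gives $h(m^*q^*,mq)\le h_q$ and $h(mq,m^*q)=h(m,m^*)\le h_q$. Thus $h(m^*q^*,m^*q)\le2h_q$, which is (c). ∎

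**Rates of Convergence.** Give $\mathcal Q$ the metric $\max_i\|\log q_i-\log q_i'\|_\infty$. Let $N$ be the size of a smallest $1/(nt)$-net contained in $\mathcal Q$, assumed finite. For $\delta\in(0,1)$ put

$$\varepsilon^2=\frac{\log(kN/\delta)+4}{n}.$$

Write $\widehat{\mathbb E}_q$ for expectation over a training path of $q$ with $x_0\sim\nu$. Such expectations can be estimated by simulation, without knowing $p$.

**Lemma 2.** *Fix a 1-Lipschitz function $\varphi$. With probability at least $1-\delta$, every $q\in\mathcal Q$ satisfies*

$$1-\mathbb E_{F_q}e^{-\varphi(W_q)/2}\le\tfrac12\widehat{\mathbb E}_q\,\varphi(W_q)+\varepsilon^2 .$$

*In particular, the choice $\varphi(w)=w$ gives*

$$h_q^2\le\tfrac12\widehat{\mathbb E}_qW_q+\varepsilon^2.\tag{1}$$

*Proof.* Let $u_q(x)=\mathbb E_{F_q}[e^{-\varphi(W_q)/2}\mid x_0=x]$. For each net point $\tilde q$, apply Markov's inequality to the product of $u_{\tilde q}$ over the training rows. With probability at least $1-\delta$, all net points satisfy

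$$\mathbb E_\nu\log u_{\tilde q}\le\log\mathbb E_pu_{\tilde q}+\frac{\log(N/\delta)}{n}.$$

Suppose $q$ is within $1/(nt)$ of $\tilde q$. Their path densities then differ by a factor of at most $e^{1/n}$, and $|W_q-W_{\tilde q}|\le2/n$. So $|\log u_q-\log u_{\tilde q}|\le2/n$. By Jensen's inequality,

$$-\tfrac12\widehat{\mathbb E}_q\,\varphi(W_q)\le\mathbb E_\nu\log u_q\le\log\mathbb E_pu_q+\varepsilon^2\le\mathbb E_pu_q-1+\varepsilon^2 .$$

Finally, Lemma 1(a) gives $\mathbb E_{F_q}e^{-W_q/2}=1-h_q^2$. ∎

By (1), it is enough to find a model with $\widehat{\mathbb E}_qW_q\le0$. This quantity involves the unknown $p$, but we show next that it is a directional derivative of a pseudolikelihood.

## 4 Gibbs Augmentation via Self-Consistent Pseudolikelihood

The training procedure repeats three steps:

1. Start the current sampler at a training row.
2. Before each update, record the row and the feature about to be overwritten.
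3. Train that feature's conditional to predict the recorded value.

Augmented rows are then generated and labeled by the teacher as in [1].

### 4.1 Fitting the Conditionals

**Self-consistent fit.** The pseudolikelihood of a model $q'$ on the rows visited by $q$ is

$$\mathcal L_q(q')=\widehat{\mathbb E}_q\sum_{s=1}^{\ell}\log q'_{i_s}(x_{s-1}).$$

The term $s=1$ is the objective of [1] divided by $d$. Call $\hat q$ *self-consistent* if it maximizes $\mathcal L_{\hat q}$ over $\mathcal Q$.

For this fit we assume that $\mathcal Q$ is compact and *log-convex*. The latter means that for $q,q'\in\mathcal Q$ and $\lambda\in[0,1]$, the model $q^\lambda_i\propto q_i^{1-\lambda}(q_i')^{\lambda}$ is also in $\mathcal Q$.

At $\lambda=0$, the derivative of $\log q_i^\lambda(x)$ is $\log(q_i'/q_i)(x)$ minus the mean of that function under $q_i(\cdot\mid x^{-i})$. The sampler draws its next value from exactly this law. Therefore

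$$\frac{\partial}{\partial\lambda}\mathcal L_q(q^\lambda)\Big|_{\lambda=0}
=\widehat{\mathbb E}_q\sum_s\Big[\log\frac{q'_{i_s}}{q_{i_s}}(x_{s-1})-\log\frac{q'_{i_s}}{q_{i_s}}(x_s)\Big]
=\widehat{\mathbb E}_q[A_q-A_{q'}].\tag{2}$$

Taking $q'=q^*$ shows that every self-consistent $\hat q$ satisfies $\widehat{\mathbb E}_{\hat q}W_{\hat q}\le0$. Appendix A shows that such a fit exists.

**Gradient fit.** A *log-linear* class has the form

$$q_{\theta,i}(x)\propto\exp\big(\langle\theta,\phi_i(x)\rangle+c_i(x)\big),\qquad\|\phi_i(x)\|\le1 .$$

Here $\theta$ ranges over a closed convex subset $\Theta$ of the ball of radius $R$ in $\mathbb R^D$. Examples are Ising models, separate logistic regressions for each column, and softmax output layers on a fixed encoder. Such a class is log-convex and has $N\le(1+4Rnt)^D$, so $\varepsilon=\tilde O(\sqrt{D/n})$.

The gradient fit runs $M=\lceil(4Rnt)^2\rceil$ iterations from any point of $\Theta$. Each iteration simulates one training path of the current model from $x_0\sim\nu$, and sets

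$$\theta\leftarrow\mathrm{Proj}_\Theta\Big(\theta+\frac{R}{t\sqrt M}\,G(\omega)\Big),\qquad G(\omega)=\sum_s\big[\phi_{i_s}(x_{s-1})-\phi_{i_s}(x_s)\big].$$

It returns a uniformly chosen one of the $M$ models used. This takes polynomially many Gibbs updates and projections.

**Adversarial fit.** For an arbitrary class, define

$$S(q,q')=\widehat{\mathbb E}_q\log\frac{2}{1+e^{-(A_q-A_{q'})}} .$$

This scores a logistic classifier that uses $q'$ to guess whether a path of $q$ is being shown forwards or backwards. The adversarial fit is any $\hat q\in\mathcal Q$ that minimizes $\sup_{q'\in\mathcal Q}S(q,q')$ to within $\varepsilon^2$. The objective evaluates only conditionals.

This covers a network with $D$ weights of norm at most $R$ whose log-densities are $L$-Lipschitz in the weights. For such a network, $N\le(1+2RLnt)^D$.

### 4.2 Bias of the Learnt Sampler

Below, $\hat q$ is any of the three fits, on a class for which it is defined. For the gradient fit, the stated bounds hold in expectation over the simulation, given the training rows.

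**Theorem 3 (Bias Does Not Accumulate).** *With probability at least $1-2\delta$, we have $h_{\hat q}^2\le8\varepsilon^2$ and*

$$\max_{j\le k}\Delta_j(\hat q)\le17\,\varepsilon .$$

*For a self-consistent fit, the constant $17$ can be replaced by $6$.*

The proof is in Appendix A. The theorem needs no minimum sample size and no lower bound on a spectral gap or on Fisher information.

If the fitted sampler mixes within $k$ rounds, the bound passes to its stationary law. The mixing time then affects the statistical error only through $\log k$.

The rate is optimal up to the logarithm. Consider independent binary features, with $q_{\theta,i}\propto e^{\theta_ix^i}$ and $D=d$. Then $pT_{\hat q}$ depends only on the data, so it is an estimator of $p$. The minimax error of such estimators has order $\min\{1,\sqrt{D/n}\}$ (see [19]).

### 4.3 Training the Student with Augmented Data

Small bias is not enough, since a sampler that never moves has none. The student sees rows drawn from $\nu T_{\hat q}^{\,j}$, and this law should be close to $p$. The natural benchmark is the error of the true sampler after $r$ rounds:

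$$\tau_r=\mathbb E\,\mathrm{TV}(\nu T_{q^*}^{\,r},\,p).$$

**Theorem 4 (Comparison with the True Sampler).** *With probability at least $1-3\delta$, for all $2\le j\le k$,*

$$\mathrm{TV}(\nu T_{\hat q}^{\,j},\,p)\le C\varepsilon+\min_{1\le r\le j/2}\big\{3\tau_r+C\,rd\,\varepsilon^2\big\}.\tag{3}$$

The proof is in Appendix B. The right side does not increase with $j$. The accumulated update error $rd\,\varepsilon^2$ appears without a square root, because its first-order effect passes through the bias, which Theorem 3 controls.

For a concrete rate, suppose the features take finitely many values. The kernel $T_{q^*}$ is self-adjoint on $L^2(p)$, with eigenvalues $1,\lambda_2,\lambda_3,\dots$. The sum $\Lambda_r=\sum_{l\ge2}\lambda_l^{2r}$ counts the modes that survive $r$ rounds. Expanding in eigenfunctions gives $\mathbb E\chi^2(\nu T_{q^*}^r\,\|\,p)=\Lambda_r/n$, so $\tau_r\le\frac12\sqrt{\Lambda_r/n}$. For a log-linear class, error $\eta$ is therefore reached with

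$$n=\tilde O\Big(\frac{\Lambda_r+D}{\eta^2}+\frac{rdD}{\eta}\Big)$$

rows. With $\varepsilon_{\rm PL}$ of order $D/n$, the perturbation bound of [4] asks for $(\Lambda_r+rdD)/\eta^2$ rows.

Now take any teacher, and let the students' distillation losses form a $[0,1]$-valued class of pseudo-dimension $V$. Train a student by empirical risk minimization on $m$ independent rows from $\nu T_{\hat q}^{\,j}$. Apply uniform convergence and change measure, as in Lemma 1 of [1]. Except with a further probability $\delta$, the student's excess distillation loss under $p$ is at most

$$C\sqrt{\frac{V+\log(1/\delta)}{m}}+2\,\mathrm{TV}(\nu T_{\hat q}^{\,j},\,p).$$

The student's complexity is thus paid for with synthetic rows alone. We do not assume that these rows are independent of the training data.

## 5 Comparison with the Standard Fit

Let $q^{\rm PL}$ maximize the pseudolikelihood of the training rows alone, as in [1].

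**Theorem 5 (The Standard Fit Accumulates Bias).** *For all $n,k\ge1$ and $d\ge3$, there are a distribution $p$ on $\{\pm1\}^d$ and a log-linear class containing its conditionals, with $D=R=1$, such that the following holds. With probability at least $1/50$, for every $j\ge k$, both $\Delta_j(q^{\rm PL})$ and $\mathrm{TV}(\nu T^{\,j}_{q^{\rm PL}},p)$ are at least*

$$c\min\big\{1,\sqrt{kd/n}\big\}.$$

The proof is in Appendix C. Two special cases show the size of the gap.

**Many rounds.** Take $d=3$ and $k=n$. The class is then an Ising model on three spins. With constant probability, the standard fit has bias bounded away from zero. A self-consistent fit has bias $O(\sqrt{\log n/n})$.

**Any stopping rule.** Take the example with $k=1$ and $n=d^2$. Here $p$ is uniform, so $\tau_1=0$. With constant probability, the standard fit gives augmented data at distance at least $cn^{-1/4}$ from $p$ after every positive number of rounds. With zero rounds the distance is at least $1-n2^{-d}$. By (3), a self-consistent fit with horizon two reaches $\tilde O(n^{-1/2})$.

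## 6 Discussion

The polynomial growth of bias with the number of Gibbs rounds comes from the way the conditionals are fitted. Training them on their own paths makes the learned sampler nearly reversible, and a nearly reversible sampler cannot drift far from its starting law.

The results have limits. Training now requires simulation, and we report no experiments. The adversarial fit has a statistical guarantee but no polynomial-time one. The class must contain the true conditionals, although Appendix A shows that the self-consistent fit tolerates misspecification at a cost independent of $k$. Finally, the last term of (3) cannot simply be deleted for self-consistent fits (Appendix B). We do not know whether another efficient rule avoids it.

# Appendix

## A Proof of Theorem 3

By Lemma 1(b), it suffices to bound $h_{\hat q}$.

**Self-consistent fit.** We first show existence. Identify each $\log q_i$ with its class modulo functions of $x^{-i}$. This makes $\mathcal Q$ a compact convex subset of a normed space. The function $f(q,q')=\widehat{\mathbb E}_q[A_q-A_{q'}]$ is continuous in $q$, affine in $q'$, and zero on the diagonal.

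Ky Fan's inequality [3] states that such a function admits a point $\hat q$ with $f(\hat q,q')\le0$ for all $q'$. The objective $\mathcal L_{\hat q}$ is concave along the segments $q^\lambda$, so (2) shows that $\hat q$ is self-consistent.

Every self-consistent $\hat q$ has $\widehat{\mathbb E}_{\hat q}W_{\hat q}\le0$ by (2). Then (1) gives $h_{\hat q}\le\varepsilon$.

**Gradient fit.** Let $q^*=q_{\theta^*}$. The normalizing constants cancel in each term of $A_{q_\theta}$, so $W_{q_\theta}=\langle\theta^*-\theta,G\rangle$. Also $\|G\|\le2t$.

Let $\theta_l$ and $G_l$ be the parameter and gradient at iteration $l$, and let $\gamma=R/(t\sqrt M)$. Projection does not increase the distance to $\theta^*$. Hence, as in [17],

$$\langle\theta^*-\theta_l,G_l\rangle\le\frac{\|\theta_l-\theta^*\|^2-\|\theta_{l+1}-\theta^*\|^2}{2\gamma}+2\gamma t^2 .$$

The sum over $l$ is at most $4Rt\sqrt M\le M/n$. Given the data and $\theta_l$, the left side has mean $\widehat{\mathbb E}_qW_q$ with $q=q_{\theta_l}$. Inequality (1) holds for all iterates at once, so averaging it gives

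$$\mathbb E\big[h_{\hat q}^2\mid\text{data}\big]\le\varepsilon^2+\frac1{2n}\le2\varepsilon^2.$$

**Adversarial fit.** Let $\varphi(w)=\log\frac2{1+e^{-w}}$. This function is 1-Lipschitz and satisfies $e^{\varphi(w)}+e^{\varphi(-w)}=2$.

The law $F_{q^*}$ is invariant under reversal, whereas $A_{q^*}-A_{q'}$ changes sign. Hence

$$v_{q'}(x)=\mathbb E_{F_{q^*}}\big[e^{\varphi(A_{q^*}-A_{q'})}\mid x_0=x\big]$$

has mean one under $p$. By the inequalities of Jensen and Markov, with probability at least $1-\delta$, every net point $q'$ satisfies

$$S(q^*,q')\le\mathbb E_\nu\log v_{q'}\le\frac{\log(N/\delta)}n .$$

Replacing $q'$ by its nearest net point changes $S$ by at most $2/n$. So $\sup_{q'}S(q^*,q')\le\varepsilon^2$, and the definition of $\hat q$ gives $S(\hat q,q^*)\le2\varepsilon^2$.

Now let $H_q=\frac12(F_q+\overleftarrow F_q)$. Lemma 1(a) gives $1-\mathbb E_{F_q}e^{-\varphi(W_q)/2}=h^2(F_q,H_q)$. Since $H_q$ is invariant under reversal, the triangle inequality gives $h_q\le2h(F_q,H_q)$. By Lemma 2,

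$$\tfrac14h_{\hat q}^2\le\tfrac12S(\hat q,q^*)+\varepsilon^2\le2\varepsilon^2 .\qquad∎$$

**Misspecification.** Suppose that $\mathcal Q$ contains the conditionals of some $p^\circ$ with $\chi^2(p\,\|\,p^\circ)\le\zeta^2$, but perhaps not those of $p$. Define $F_q$, $W_q$, $h_q$ and $u_q$ using $p^\circ$, with $\varphi(w)=w$.

For a self-consistent $q$, the proof of Lemma 2 still gives $1-\mathbb E_pu_q\le\varepsilon^2$. Under $p^\circ$, the function $u_q$ has mean $1-h_q^2$ and second moment at most $\mathbb E_{F_q}e^{-W_q}=1$. Its variance is thus at most $2h_q^2$. By Cauchy–Schwarz,

$$h_q^2-\sqrt2\,\zeta h_q\le\varepsilon^2,\qquad\text{so}\qquad h_q\le\varepsilon+\sqrt2\,\zeta .$$

Therefore $\max_{j\le k}\Delta_j(q)\le6h_q+2\,\mathrm{TV}(p,p^\circ)\le6\varepsilon+10\zeta$.

## B Proof of Theorem 4

Fix a nonrandom $q\in\mathcal Q$ and an integer $1\le r\le k/2$. Put

$$K=T_{q^*}^r,\qquad \hat K=T_q^r,\qquad\Delta=\Delta_r(q),\qquad\kappa=\mathbb E_{x\sim p}\,h^2\big(K(x,\cdot),\hat K(x,\cdot)\big).$$

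**Step 1: the kernels are close.** We use the Hellinger chain rule of Jayram [18], and include a proof with a slightly weaker constant.

Run the true sampler for $r$ rounds from $p$, revealing $x_0$ and the order of updates first. Let $Z_s$ be the square root of the likelihood ratio of $q$ to $q^*$ over the first $s$ updates. Let $a_s$ be the squared Hellinger distance between the two conditionals at update $s$. Then $Z_0=1$, the process $Z_s^2$ is a martingale, and $\mathbb E[Z_s\mid\text{past}]=Z_{s-1}(1-a_s)$.

Let $\sigma$ be the first $s$ with $Z_s\ge3$, or $rd$ if there is none. Then

$$b:=1-\mathbb EZ_\sigma=\mathbb E\sum_{s\le\sigma}Z_{s-1}a_s\le3\,\mathbb E\sum_sa_s,\qquad\mathbb E(Z_\sigma-1)^2=2b .$$

Since $z\le\frac34(z-1)^2$ for $z\ge3$,

$$\kappa\le1-\mathbb EZ_{rd}\le b+\mathbb E[Z_\sigma;\,Z_\sigma\ge3]\le\tfrac52b\le8\,\mathbb E\sum_sa_s .$$

Given the order of updates, every row of the true chain has law $p$. Each $i_s$ is uniform, so Lemma 1(c) gives

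$$\kappa\le32\,rd\,h_q^2.\tag{4}$$

**Step 2: two blocks.** With $E=\hat K-K$, we have the identity

$$\nu\hat K^2-p=(\nu K\hat K-p)+(\nu\hat KK-p)-(\nu K^2-p)+\nu E^2 .$$

We bound the expectation of half the $L^1$ norm of each term. By contraction, the first term contributes at most $\tau_r+\Delta$ and the third at most $\tau_r$.

For the second term, pass each training row once through $\hat K$, and let $\nu'$ be the empirical law of the results. Its conditional mean is $\nu\hat K$, so convexity bounds the contribution by $\mathbb E\,\mathrm{TV}(\nu'K,p)$. The new rows are independent draws from $p\hat K$. Couple them with independent draws from $p$ so that each pair differs with probability $\Delta$. This gives the bound $\tau_r+\Delta$.

For the last term, let $e(y)=\mathrm{TV}(\hat K(y,\cdot),K(y,\cdot))$. Since $\mathbb E\nu=p$, the contribution is at most $\iint p(x)\,|E(x,y)|\,e(y)$. Factor $|E|=|\sqrt{\hat K}-\sqrt K|\,(\sqrt{\hat K}+\sqrt K)$. By Cauchy–Schwarz, the integral is at most

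$$\sqrt{2\kappa}\,\sqrt{2\,\mathbb E_pe^2+2\,\mathbb E_{p\hat K}e^2}.$$

We have $\mathbb E_pe^2\le2\kappa$ and $\mathbb E_{p\hat K}e^2\le2\kappa+\Delta$. So the last term contributes at most $2\sqrt{\kappa(4\kappa+\Delta)}\le4\kappa+\Delta/2$. Altogether,

$$\mathbb E\,\mathrm{TV}(\nu T_q^{2r},p)\le3\tau_r+\tfrac52\Delta+4\kappa.\tag{5}$$

**Step 3: reusing the training rows.** Let $Y_{q,r}=\mathrm{TV}(\nu T_q^{2r},p)$. Changing one training row changes $Y_{q,r}$ by at most $1/n$. Apply McDiarmid's inequality to all net points and all $r$. With probability at least $1-\delta$, each of these variables exceeds its mean by at most $\sqrt{\log(kN/\delta)/(2n)}\le\varepsilon$.

Replacing $q$ by its nearest net point changes each update by at most $1/(nt)$ in total variation. It therefore changes $Y_{q,r}$ and its mean by at most $1/n$ each. So on the same event, $Y_{q,r}\le\mathbb EY_{q,r}+\varepsilon+\varepsilon^2$ for all $q$ and $r$.

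For $2r\le j\le k$, contraction gives $\mathrm{TV}(\nu T_q^j,p)\le Y_{q,r}+\Delta_{j-2r}(q)$. Combining this with (4), (5) and Lemma 1(b), we obtain, for all $q\in\mathcal Q$ at once,

$$\mathrm{TV}(\nu T_q^{\,j},p)\le3\tau_r+21h_q+128\,rd\,h_q^2+\varepsilon+\varepsilon^2 .$$

Substituting the bound on $h_{\hat q}$ from Theorem 3 proves (3). ∎

**A further term is needed.** The error is not bounded by $C(\tau_r+\varepsilon)$ alone. Take $d=\lceil2\log_2n\rceil$, $r=n^{d+1}$ and $k=2r$. On $\{\pm1\}^d$, use the conditionals of $p_\theta\propto e^{\theta\psi(x)}$, where $\psi(x)=\prod_ix^i$ and $0\le\theta\le\log(nt)$. Let $p$ be the member with $p(\psi=-1)=1/n$.

Every entry of $T_{q^*}$ is at least $n^{-d}$, so $\tau_r\le(1-n^{-d})^r\le e^{-n}$. For fixed $\delta$, we also have $\varepsilon^2=O(\log^2n/n)$.

With probability at least $1/4$, every training row has $\psi=1$. Then $G=\psi(x_0)-\psi(x_\ell)$ has positive mean under every $\theta$, so the self-consistent fit is $\theta=\log(nt)$. Its sampler alters a training row within $k$ rounds with probability at most $te^{-2\theta}\le n^{-2}$. The training rows have total mass at most $2/n$ under $p$. Hence the error is $1-o(1)$.

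## C Proof of Theorem 5

Let $\psi(x)=\prod_{i\ge3}x^i$. Choose $\beta\ge0$ with $\operatorname{sech}^2\beta=1/k$, and put $b=(k(d-2))^{-1/2}$. The class consists of the conditionals of

$$p_\theta(x)\propto\exp\big(\beta x^1x^2+\theta\,(x^1+x^2+b\,\psi(x))\big),\qquad|\theta|\le1,$$

and $p=p_0$. It is log-linear, with $\phi_1=x^1$, $\phi_2=x^2$ and $\phi_i=b\psi$ for $i\ge3$.

**An event of constant probability.** Write bars for averages over the training rows, and consider the event

$$\bar x^1\ge0,\qquad\bar x^2\ge0,\qquad\bar\psi\ge\frac1{2\sqrt n}.$$

Since $\beta\ge0$, symmetry and the FKG inequality show that the first two conditions hold together with probability at least $1/4$. The variable $\sqrt n\,\bar\psi$ is independent of them. It is symmetric, with variance one and fourth moment at most three. By the Paley–Zygmund inequality, the third condition has probability at least $3/32$. The event thus has probability at least $3/128>1/50$, and we work on it from now on.

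**The estimate is too large.** At $\theta=0$, the log-pseudolikelihood, summed over features and averaged over rows, has derivative

$$(1-\tanh\beta)(\bar x^1+\bar x^2)+(d-2)\,b\,\bar\psi\ \ge\ \tfrac12\sqrt{\frac{d-2}{kn}} .$$

For $|u|\le1$ we have $e^{-2}/k\le\operatorname{sech}^2(\beta+u)\le e^2/k$. So on $[-1,1]$ the second derivative is negative and at least $-(2e^2+1)/k\ge-16/k$. The maximizer therefore satisfies

$$\theta\ge\min\Big\{1,\ \tfrac1{32}\sqrt{k(d-2)/n}\Big\}.\tag{6}$$

**The sampler drifts.** Condition on the order of updates. Resampling either of $x^1,x^2$ sets its mean to $a+\rho\mu$, where $\mu$ is the current mean of the other and

$$a=\tfrac12[\tanh(\beta+\theta)-\tanh(\beta-\theta)],\qquad\rho=\tfrac12[\tanh(\beta+\theta)+\tanh(\beta-\theta)] .$$

Here $a\ge e^{-2}\theta/k$ and $0\le\rho<1$. Moreover,

$$1-\rho\le1-\tanh(\beta-1)\le e^2(1-\tanh\beta)\le e^2/k .$$

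Both means start nonnegative, whether the chain starts from $p$ or from $\nu$. List the updates of features 1 and 2, merging consecutive updates of the same feature. After $j\ge k$ rounds this list alternates and has length at least $k+1$. Hence the final mean of $x^1$ is at least

$$a\sum_{l=0}^{k-1}\rho^l\ \ge\ \frac{ak}{1+k(1-\rho)}\ \ge\ \frac{\theta}{e^2(1+e^2)}\ \ge\ \frac\theta{62},$$

where the first step uses $\rho^k\le1/(1+k(1-\rho))$.

Under $p$ the mean of $x^1$ is zero. Both distances in the theorem are therefore at least $\theta/124$. Inequality (6) and $d-2\ge d/3$ complete the proof. ∎
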